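# The Price of a Shared Predictor: Limits of Fair Benchmarking in Active Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

*Active Feature Acquisition* (AFA) methods decide, for each instance, which costly features to observe before predicting. To compare their policies on equal terms, the AFABench benchmark scores all of them with one pretrained classifier. We ask what it takes for such a shared predictor to be *fair*, meaning that no method loses more than $\varepsilon$ by giving up its own predictor. We first determine its size. For methods described by $b$ bits on $d$ binary features, the worst case is $\Theta(bd/\varepsilon^2)$ bits for accuracy and $\Theta(bd/\varepsilon)$ bits for cross-entropy. We then determine when it can be evaluated efficiently. For policies with $r$ adaptive rounds and predictors that see those rounds, efficient fair predictors can fail to exist if and only if $r$-round key agreement exists (for circuits, at infinitely many input lengths). The failure can be total: equally optimal methods can be put in any order by predictors that are all nearly Bayes optimal under random masking. Access to the trained policies removes this obstruction.

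## 1 Introduction

Medical tests, sensor readings and questions to a user all have a price. AFA limits this expense by pairing a *policy*, which chooses the features to observe, with a *predictor*, which infers the label from them. A good score may be due to either component, which makes policies hard to compare.

Schütz et al. [1] address this in AFABench by separating a method's *internal* predictor from an *external* one. The external predictor is trained once, on randomly masked data, and the main results use it for every method. The benchmark is designed to accept new methods, so the same predictor must also serve policies that do not yet exist. This raises a basic question: **can one predictor serve every policy as well as that policy's own predictor does, and at what cost?**

With unlimited resources it can, since training on random masks recovers the Bayes predictor [2, 3]. With limited resources, earlier work gives little assurance. Poor data coverage biases a shared evaluator [4]. Competing with a separate predictor for each adversarially chosen mask can incur regret exponential in $d$ [5], and a consistent network for missing values in [6] has $2^d$ hidden units. Multi-group learning [7, 8] yields decision lists whose length bound is inversely proportional to the mass of the smallest group, and here that mass can be $\binom{d}{B}^{-1}$ for budget $B$. To our knowledge, neither the size of a fair predictor nor the condition for an efficient one was known.

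This paper makes three contributions.

- We give **matching bounds on size** (Theorem 3.1). A list of $O(d/\varepsilon^2)$ methods determines a predictor that is fair to an entire class, and this overhead cannot be reduced.
- We give an **exact condition for efficiency** (Theorem 4.1). Rounds of adaptive acquisition correspond to rounds of key agreement.
- We construct a dataset on which **a shared predictor's ranking is arbitrary** (Theorem 4.2). A known aggregation rule repairs this when the trained policies can be run (Proposition 4.3).

The size upper bound uses the relative-entropy potential behind iterative scaling and multiplicative weights [9, 10]. The lower bound is related to random access codes [11] and to space bounds for sketching marginals [12].

The closest work to Theorem 4.1 is the dichotomy of Haitner et al. [13]: a two-party protocol either looks uncorrelated at infinitely many input lengths or yields key agreement. We borrow their competition between forecasters, along with polarization [14, 15] and simulation by boosting [16]. Our version is for circuits, preserves the number of rounds, and gives fairness at all large lengths. Subsets that can be decoded only with a witness appear in secret sharing for NP [17]. Garbling a circuit whose public key is supplied later appears in [18].

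## 2 Problem Formulation

This section fixes notation and defines fairness.

### 2.1 Notation

An instance $(x,y)\sim p$ has $d$ features, taking values in a finite product set $\mathcal X$, and one of $K$ labels. A *state* $s=(S,x_S)$ records the acquired features and their values. Policies are deterministic, with any random seed fixed. We write $s_\pi(x)$ for the state in which $\pi$ stops on $x$, and $\Lambda_\pi$ for the set of all such states.

A policy reacts only to what it has acquired. Hence
$$s\in\Lambda_\pi\ \text{ and }\ x\text{ agrees with }s\quad\Longleftrightarrow\quad s_\pi(x)=s. \tag{1}$$
In particular, $\Lambda_\pi$ partitions $\mathcal X$. One can test whether $s\in\Lambda_\pi$ by running $\pi$ on the values in $s$.

A predictor $f$ maps each state to a distribution $(f_y(s))_y$ on labels. Its risk $R(\pi,f)$ is its expected loss at $s_\pi(x)$. We consider the *classification loss* $1-f_y(s)$ and the *log loss* $-\ln f_y(s)$. Accuracy is one minus the classification risk.

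### 2.2 Fair Shared Predictors

As in [1], a *method* is a pair $(\pi,f)$. A predictor $g$ is *$\varepsilon$-fair* to this method if
$$R(\pi,g)\le R(\pi,f)+\varepsilon. \tag{2}$$
This is a weak requirement, since it asks only that $g$ preserve what the method already achieves. By (1), the Bayes predictor is $0$-fair to every method.

**Size.** For a class $\mathcal C$ of methods, let $\mathrm{size}_\varepsilon(\mathcal C)$ be the least value of $\log_2|\mathcal G|$ over sets $\mathcal G$ of predictors with the following property: for every $p$, some $g\in\mathcal G$ is $\varepsilon$-fair to all of $\mathcal C$. This is the number of parameter bits needed by the best architecture for $\mathcal C$.

**Time.** An *efficient* algorithm is a family of randomized circuits of size polynomial in a parameter $n$. A dataset is efficient if it has an efficient sampler. Here $K$ is constant and features are bit strings, like the feature groups of [1].

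A *learner* is an efficient algorithm that outputs circuits for a policy and for a label-valued predictor. It can generate its own training data. Fairness to a learner means that (2) holds on average over the learner's coins. The shared predictor may depend on the learner's code but not on its coins, which models pretraining.

**Rounds.** An *$r$-round* policy requests features in $r$ batches, each chosen after seeing the earlier ones. Its *transcript* lists the batches and their values. For $r=1$ the policy is static and the transcript is just the state.

### 2.3 Scope of the Results

Our lower bounds use constructed datasets and do not show that any ranking reported in [1] is wrong.

In Theorems 4.1 and 4.2 the shared predictor may read the transcript, whereas the predictor in [1] reads only the state. The negative results therefore apply to that predictor too. The positive direction of Theorem 4.1 gives a state-based predictor only for $r=1$. It also treats the learners as fixed before the shared predictor is chosen.

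## 3 The Size of a Fair Predictor

A class of $2^b$ methods may visit $2^b$ disjoint sets of states, and storing every internal predictor would then take exponential space. All of them predict the same label from the same distribution, however, and this allows a much shorter description.

**Theorem 3.1 (Informal).** *On $d$ binary features with binary labels, the largest value of $\mathrm{size}_\varepsilon(\mathcal C)$ over classes of at most $2^b$ methods is $\Theta(bd/\varepsilon^2)$ for the classification loss and $\Theta(bd/\varepsilon)$ for the log loss.*

Appendix A gives the parameter range and the proof. The upper bound maintains a joint model of $(x,y)$ and predicts by conditioning it. Any method that beats the model can be used to move it closer to $p$, and this can happen only a bounded number of times.

The factor $d$ is the cost of not knowing the feature distribution. Given that distribution, $O(\log K/\varepsilon)$ methods suffice for the log loss, whatever the dimension.

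The lower bound already holds for static policies that acquire $O(\log(b/\varepsilon))$ features. Giving the external and internal predictors the same capacity, as [1] does for its discriminative myopic methods on tabular data, therefore does not guarantee fairness.

## 4 The Running Time of a Fair Predictor

The predictor of Theorem 3.1 has a short description, but evaluating it requires a sum over the unobserved features. We now ask when an efficient substitute exists.

### 4.1 Adaptive Rounds and Key Agreement

In an $r$-round protocol, each round consists of a message from Alice and a reply from Bob. Key agreement lets Bob convey a secret to Alice while an efficient eavesdropper learns nothing. For $r=1$ this is public-key encryption.

**Theorem 4.1 (Informal).** *The following holds if and only if there is no $r$-round key agreement: for every efficient dataset, finite list of $r$-round learners and constant $\varepsilon>0$, some efficient predictor is $\varepsilon$-fair to all the learners.*

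The formal statement and proof are in Appendix C. The method plays Alice, the instance plays Bob, and the shared predictor is the eavesdropper.

The theorem also limits how unfairness can arise. Suppose a learner keeps a constant advantage over every efficient shared predictor. Then that learner and its dataset can be turned into a secure protocol, even if neither was designed for the purpose.

### 4.2 A Dataset with a Locked Context

The CUBE-NM dataset of [1] has a context that tells the policy where to look. In our construction, learning the context requires running a protocol through the choice of features. An observer sees which feature the policy reads next but cannot tell how it relates to the label.

**Theorem 4.2 (Informal).** *If key agreement exists, there are an efficient $K$-class dataset and $K$ learners such that, up to negligible terms:*

1. *Each learner has accuracy $1$ at the smallest budget that allows better than chance. Its internal predictor subtracts a constant from the last acquired feature.*
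2. *Under any efficient shared predictor, the $K$ accuracies sum to $1$.*
3. *Every such vector of accuracies is produced by an efficient predictor that has Bayes accuracy under random masking at every rate.*

*Under public-key encryption, item 2 holds even if the shared predictor is retrained on labelled rollouts of the $K$ trained policies.*

Appendix B contains the details. For example, take $K=2$ and two optimal methods. One shared predictor scores them at $100\%$ and $0\%$, another reverses the scores, and a third gives both $50\%$. All three have the same accuracy under random masking, up to a negligible term.

### 4.3 Restoring Fairness by Replay

The obstruction disappears if the shared predictor can run the trained policies. Given a state, it finds the policies that would have stopped there and takes a weighted average of their internal predictions. This is the sleeping-experts approach to multi-group learning [8, 19]. Identity (1) lets each training instance serve all methods at once.

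**Proposition 4.3.** *Given $m$ methods and $\lceil 8\varepsilon^{-2}\ln(m/\delta)\rceil$ fully observed samples, one can construct a predictor that, with probability at least $1-\delta$, is $\varepsilon$-fair to all $m$ methods for the classification loss. A prediction runs each policy and each internal predictor at most once.*

The proof is in Appendix D. Taking $m=2^b$ shows that $O(b/\varepsilon^2)$ samples suffice for a whole class. This is the usual bound for choosing among $2^b$ predictors for a single policy.

## 5 Conclusion

We studied the cost of scoring many acquisition policies with one predictor. (i) For accuracy, it needs no more samples than the usual bound for model selection. (ii) It multiplies the required size by $\Theta(d/\varepsilon^2)$ for accuracy and by $\Theta(d/\varepsilon)$ for cross-entropy in the worst case. (iii) It can require superpolynomial time exactly when key agreement with the same number of rounds exists.

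A benchmark can guard against unfair scores by also reporting the replay predictor, rebuilt whenever a method is added. The exact condition for adaptive policies and predictors that cannot see the acquisition order remains open.

## References

[1] V. Schütz, H. Wu, R. Rezvan, L. Aronsson, M. Haghir Chehreghani. AFABench: A generic framework for benchmarking active feature acquisition. arXiv:2508.14734.

[2] I. Covert, S. Lundberg, S.-I. Lee. Explaining by removing: A unified framework for model explanation. JMLR, 2021.

[3] N. Jethani, M. Sudarshan, Y. Aphinyanaphongs, R. Ranganath. Have we learned to explain? AISTATS, 2021.

[4] Y. Kobayashi, D. Madaan, S. Joshi. Evaluation of active feature acquisition policies with tabular foundation models. arXiv:2610.07406.

[5] A. Rostamizadeh, A. Agarwal, P. Bartlett. Online and batch learning algorithms for data with missing features. arXiv:1104.0729.

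[6] M. Le Morvan, N. Prost, J. Josse, E. Scornet, G. Varoquaux. Linear predictor on linearly-generated data with missing values. AISTATS, 2020.

[7] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.

[8] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.

[9] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Annals of Probability, 1975.

[10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[11] A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.

[12] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.

[13] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. SIAM J. Computing, 2020.

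[14] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. JACM, 2003.

[15] T. Holenstein, R. Renner. One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. CRYPTO, 2005.

[16] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[17] I. Komargodski, M. Naor, E. Yogev. Secret-sharing for NP. ASIACRYPT, 2014.

[18] N. Döttling, S. Garg. Identity-based encryption from the Diffie–Hellman assumption. CRYPTO, 2017.

[19] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.

[20] B. Applebaum. Garbled circuits as randomized encodings of functions: A primer. In *Tutorials on the Foundations of Cryptography*, 2017.

[21] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

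## A Proof of Theorem 3.1

Set $\lambda=1/\varepsilon$ for the log loss and $\lambda=1/\varepsilon^2$ for the classification loss. The precise statement is as follows.

**Theorem A.1 (Size of a fair predictor).**

**(a)** *Let $\mathcal C$ be any class of methods. Let $\nu$ be a distribution on $\mathcal X$ with $\Delta=\mathrm{KL}(p_x\|\nu)+\ln K<\infty$, where $p_x$ is the feature marginal. Some list of at most $2\Delta\lambda$ members of $\mathcal C$ determines, together with $\nu$ and $\varepsilon$, a predictor that is $\varepsilon$-fair to all of $\mathcal C$. For binary features and $|\mathcal C|\le 2^b$ with $b\ge1$, it follows that*
$$\mathrm{size}_\varepsilon(\mathcal C)\le 2b\lambda(d\ln2+\ln K)+1.$$

**(b)** *Let $K=2$, $\;384\le\lambda\le2^{d/16}$ and $2\log_2(d\lambda)\le b\le2^{d/2}$. There is a class of at most $2^b$ static methods on $d$ binary features, each acquiring at most $\log_2b+2\log_2\lambda$ features, with $\mathrm{size}_\varepsilon(\mathcal C)\ge bd\lambda/40000$.*

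*Proof.* **Notation.** Let $q$ be a nonnegative measure on pairs $(x,y)$ with total mass at most $1$. Let $q(s,y)$ be the mass of the pairs with label $y$ whose features agree with $s$, and let $q(s)=\sum_yq(s,y)$. The potential $\Phi(q)=\mathbb E_p\ln(p/q)$ is nonnegative by Jensen's inequality. We start from $q(x,y)=\nu(x)/K$, which has $\Phi(q)\le\Delta$.

**Step 1: upper bound for the log loss.** Let $g_y(s)=q(s,y)/q(s)$, taking $g(s)$ uniform if $q(s)=0$. Since $\Phi(q)<\infty$, the risk of $g$ is finite for every policy. If $g$ is not $\varepsilon$-fair to some $(\pi,f)\in\mathcal C$, append that method to the list and set
$$q'(x,y)=q(x,y)\,\frac{f_y(s_\pi(x))}{g_y(s_\pi(x))}$$
on the support of $q$, with $q'=0$ elsewhere. By (1), the mass of $q'$ is at most
$$\sum_{s\in\Lambda_\pi}q(s)\sum_yf_y(s)\le1.$$
Moreover, $\Phi(q)-\Phi(q')=R(\pi,g)-R(\pi,f)>\varepsilon$. The process therefore reaches a fair predictor within $\Delta/\varepsilon$ updates.

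**Step 2: upper bound for the classification loss.** Let $g(s)$ be the point mass on the first label that maximizes $q(s,\cdot)$. If $g$ is not $\varepsilon$-fair to $(\pi,f)\in\mathcal C$, append that method and put
$$v(x,y)=f_y(s_\pi(x))-g_y(s_\pi(x))\in[-1,1].$$
Then $\mathbb E_pv>\varepsilon$, while (1) and the choice of $g$ give $\mathbb E_qv\le0$. Set $q'=qe^{\varepsilon v}/\mathbb E_qe^{\varepsilon v}$. Hoeffding's lemma gives $\ln\mathbb E_qe^{\varepsilon v}\le\varepsilon^2/2$, so $\Phi$ falls by more than $\varepsilon^2/2$. There are at most $2\Delta/\varepsilon^2$ updates.

In both steps the list determines $q$, and hence $g$, without reference to $p$. For uniform $\nu$ on binary features, $\Delta\le d\ln2+\ln K$. There are at most $2^{bT+1}$ lists of length at most $T$, which proves (a).

**Step 3: storing many signs in one feature.** Let $2^t$ be the largest power of two not exceeding $\lambda/192$, so $t\ge1$. Define
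$$W=\{(a,a^3):a\in\mathbb F_{2^t}\}\subseteq\mathbb F_2^{2t},\qquad \theta=(3|W|)^{-1/2}.$$
Then $|W|\ge\lambda/384$ and $\theta^2\ge64/\lambda$.

As is standard, four words of $W$ sum to zero only if they are equal in pairs. Indeed, suppose $a_1+a_2=a_3+a_4=\sigma\ne0$ and the cubes sum to zero. The identity $a_1^3+a_2^3=\sigma^3+\sigma a_1a_2$ forces $a_1a_2=a_3a_4$, so both pairs are the roots of one quadratic.

Let $z_{j,0},z_{j,1}$, for $j\in[2t]$, be independent uniform signs. For $w\in W$ put $z_w=(z_{j,w_j})_j$ and $\chi_w=\prod_jz_{j,w_j}$. We claim that for every $h\in\{\pm1\}^W$ there is a function $F_h(z)\in[-1,1]$ such that
$$\mathbb E[F_h\mid z_w]=\theta h_w\chi_w\qquad\text{for all }w\in W. \tag{3}$$

Let $X=\sum_wc_w\chi_w$ for a real vector $c$. Then $\mathbb EX^2=\|c\|_2^2$. A product of four of the $\chi_w$ has nonzero mean only if their words sum to zero, so $\mathbb EX^4\le3\|c\|_2^4$. Hölder's inequality gives
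$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|c\|_2}{\sqrt3}\ge\theta\|c\|_1.$$
The left side is the support function of the compact convex set $\{(\mathbb E[F\chi_w])_w:|F|\le1\}$. The right side is the support function of $[-\theta,\theta]^W$. Hence some $F$ with $|F|\le1$ has $\mathbb E[F\chi_w]=\theta h_w$ for all $w$.

For $\tau\in\{\pm1\}^{2t}$, let $\tau z$ multiply both entries of pair $j$ by $\tau_j$. Let $F_h(z)$ be the average of $F(\tau z)\prod_j\tau_j$ over all $\tau$. This preserves each correlation with $\chi_w$ and makes the function odd in every pair. Its conditional expectation given $z_w$ is then odd in every argument, so it is a multiple of $\chi_w$. This proves (3).

**Step 4: the datasets and the methods.** Choose $k$ with $b/4<2^k\le b/2$, and let $J=\lceil d/4\rceil$. Consider sign arrays $H(u,i,w)$ indexed by $\{\pm1\}^k\times[J]\times W$. Each has $N\ge bd\lambda/6144$ entries.

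To sample from $p_H$, draw $y\in\{\pm1\}$, $u\in\{\pm1\}^k$ and $z$ uniformly and independently. For each $i\in[J]$, use fresh randomness to draw a sign $\xi_i$ with mean $F_{H(u,i,\cdot)}(z)$, and set $v_i=y\xi_i$. The features are $u$, $z$ and $v$. Their number is
$$k+4t+J\le(d/2-1)+d/4+(d/4+1)=d,$$
and we pad with constant features.

The policy $\pi_{i,w}$ acquires $u$, $z_w$ and $v_i$, for a total of $k+2t+1$ features. Write $\psi=v_i\chi_w$. The sign $v_i$ is uniform and independent of $(u,z,\xi_i)$, and $y=v_i\xi_i$. Thus the observed values are uniform for every $H$, and (3) gives
$$\mathbb E[y\mid u,z_w,v_i]=\theta H(u,i,w)\,\psi. \tag{4}$$

For each table $h:\{\pm1\}^k\to\{\pm1\}$, pair $\pi_{i,w}$ with the predictor whose output has mean $\theta h(u)\psi$ (log loss) or $h(u)\psi$ (classification loss). These methods form $\mathcal C$, and $|\mathcal C|\le d\lambda\,2^{b/2}\le2^b$. By (4), for every $H$ the class pairs each $\pi_{i,w}$ with its Bayes predictor.

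**Step 5: a fair predictor reveals most of $H$.** For a predictor $g$, let $\gamma=g_{+1}-g_{-1}$, and let $G(u,i,w)=\mathbb E[\gamma\psi\mid u]$ under $\pi_{i,w}$. The observed values are uniform, so $G$ depends only on $g$. Let $\hat H=\operatorname{sign}G$, with $\operatorname{sign}0=1$.

Fix $(i,w)$, and let $\delta$ be the fraction of $u$ for which $\hat H\ne H$. At those $u$ we have $HG\le0$. For the classification loss, the excess risk of $g$ over the Bayes predictor is
$$\tfrac\theta2\,\mathbb E_u[1-HG]\ge\tfrac\theta2\,\delta.$$
For the log loss, the inequalities of Pinsker and Jensen show that it is at least
$$\tfrac12\,\mathbb E(\theta H-\gamma\psi)^2\ge\tfrac12\,\mathbb E_u(\theta H-G)^2\ge\tfrac{\theta^2}2\,\delta.$$
Since $\theta^2\ge64/\lambda$, fairness forces $\delta\le1/4$ in both cases, for every $(i,w)$.

A single $g$ is therefore fair only for arrays within Hamming distance $N/4$ of $\hat H$. By the binary entropy bound, there are at most $2^{0.82N}$ of these. Covering all $2^N$ arrays requires $\log_2|\mathcal G|\ge0.18N\ge bd\lambda/40000$. $\square$

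## B Proof of Theorem 4.2

Let $\mathcal N\subseteq\mathbb N$ be infinite. A quantity is *negligible on $\mathcal N$* if it is eventually smaller than every inverse polynomial along $\mathcal N$.

An *$r$-round key agreement on $\mathcal N$* is an efficient $r$-round protocol in which Bob holds a secret bit and two conditions hold:

- Alice outputs the secret, with error probability negligible on $\mathcal N$.
- Every efficient test has advantage negligible on $\mathcal N$ in distinguishing the transcripts for the two secrets.

This is equivalent to the usual form, since Bob can mask his secret with an agreed key in his last reply.

**Theorem B.1 (Locked context).** *Suppose there is an $r$-round key agreement on $\mathcal N$. For every $K\ge2$ there are an efficient dataset with uniform labels in $\mathbb Z_K$, an integer $L\ge n$, learners $A_t$ ($t\in\mathbb Z_K$) with $r+1$ rounds, and a learner $A_*$ with $r$ rounds. Each learner acquires $L+1$ features, and the following hold up to terms negligible on $\mathcal N$.*

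**(a)** *Each learner has internal accuracy $1$, and $A_t$ predicts its last feature minus $t$. A policy that acquires at most $L$ features has accuracy $1/K$ with every predictor.*

**(b)** *Every efficient transcript-based predictor $g$ satisfies $\sum_t\mathrm{acc}(A_t,g)=1$ and $\mathrm{acc}(A_*,g)=1/K$.*

**(c)** *For every probability vector $(\gamma_t)$, some efficient state-based $g$ has $\mathrm{acc}(A_t,g)=\gamma_t$ for all $t$. It has Bayes accuracy when features are masked independently at any common rate.*

**(d)** *If $r=1$, the first identity in (b) still holds when the $K$ policies share one key pair and $g$ is trained efficiently on labelled rollouts of all of them.*

*Proof.* We use Yao's garbling theorem in the following form [20]. If one-way functions exist, a circuit $F$ can be efficiently converted into a string $\hat F$ and two keys $w_{i,0},w_{i,1}$ for each input wire. For every input $v$, the tuple $(\hat F,(w_{i,v_i})_i)$ efficiently determines $F(v)$. It is also indistinguishable from the output of an efficient simulator given only $F$ and $F(v)$.

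Key agreement implies one-way functions [21]. These reductions treat one value of $n$ at a time, so they apply to circuits on $\mathcal N$.

**Step 1: the dataset.** By parallel repetition, let Bob's secret be $\kappa\in\mathbb Z_K$. Pad Alice's messages $a_1,\dots,a_r$ to fixed lengths of at least $n$. Let $F_j(a_1,\dots,a_j;\kappa,\omega)$ compute Bob's $j$-th reply when his coins are $\omega$.

To sample an instance, draw $y$, $\kappa$ and $\omega$ uniformly and independently, and garble each $F_j$ independently. Let $\Gamma_j$ consist of $\hat F_j$ and the keys for the actual bits of $(\kappa,\omega)$. Number the remaining input wires of all $r$ circuits by $i\in[L]$.

For wire $i$, belonging to circuit $j$, draw $\rho_i,\tau_i\in\mathbb Z_K$ uniformly and create a pair of features
$$x_{i,0}=(\Gamma_j,\,w_{i,0},\,\rho_i,\,\tau_i),\qquad x_{i,1}=(\Gamma_j,\,w_{i,1},\,\rho_i,\,\kappa-\tau_i).$$
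The *context* is $c=\kappa+\sum_i\rho_i$. Finally, add $K$ features $u_k=y+k-c$, for $k\in\mathbb Z_K$.

**Step 2: the learners.** Each learner draws Alice's coins. In round $j$, its policy computes $a_j$ and acquires the features of circuit $j$ that spell $(a_1,\dots,a_j)$. It evaluates the garbled circuit to obtain Bob's reply. After $r$ rounds it knows $\kappa$, and hence $c$, except with negligible probability.

The policy of $A_t$ then acquires $u_{c+t}=y+t$. The policy of $A_*$ instead includes $u_0$ in batch $r$, and its predictor outputs $u_0+c=y$.

A set of features that omits every $u_k$ is independent of $y$. So is a set that omits a whole pair $i$, because the unseen $\rho_i$ masks $y-c$. Every set of at most $L$ features is of one of these two kinds. Together with (1), this proves (a).

**Step 3: the view of a shared predictor.** We make three changes to the experiment, each of which alters the accuracy of $g$ negligibly.

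First, let $A_t$ use the true context in its last request. This matters only when Alice errs.

Second, condition on everything except the garbling randomness. The inputs to all the garbled circuits are then fixed. We may therefore replace the acquired garblings, one at a time, by their simulations.

The choice within pair $i$ does not depend on the $\tau$'s. The acquired last components are thus independent uniform values, also independent of the remaining variables. Apart from the acquired $u$-feature, the view is now an efficient randomized function of the protocol transcript and the $\rho_i$.

Third, replace the protocol transcript by one generated with secret $0$. The security of the protocol justifies this for each of the $K$ values of $\kappa$.

After these changes, $(\kappa,y)$ affects the view only through the acquired $u$-feature. For $A_*$ its value is $y-\kappa-\sum_i\rho_i$, so the view is independent of $y$ and the accuracy is $1/K$.

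For $A_t$, its index and value $(c+t,\,y+t)$ are uniform on $\mathbb Z_K^2$ and independent of the rest of the view. The view therefore has the same law for every $t$, and the label is its last value $U$ minus $t$. Since $\sum_t\Pr[g=U-t]=1$, part (b) follows.

**Step 4: random masks.** If a mask omits a whole pair or every $u_k$, guessing is optimal. If it meets every pair, contains a full pair and contains some $u_k$, then $\kappa$, $c$ and $y$ are obtained by addition. Let $g$ act accordingly in these two cases.

Every remaining mask contains exactly one feature from each pair. At masking rate $q$, this has probability $(2q(1-q))^L\le2^{-n}$. On these masks, let $g$ output the first observed $u$-feature minus $t$ with probability $\gamma_t$. This proves (c).

**Step 5: retraining.** For $r=1$, the test mask spells the public key $a_1$. Given $a_1$, one can sample labelled instances while retaining their contexts, and write down the rollouts of all $K$ policies. These agree with the true rollouts unless decryption fails, which has negligible probability over polynomially many samples.

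A single efficient predictor can thus read $a_1$, simulate the training data, train, and predict. Applying (b) to it proves (d). $\square$

## C Proof of Theorem 4.1

**Theorem C.1 (Fairness and key agreement).** *Fix $K\ge2$ and a polynomially bounded $r=r(n)\ge1$. The following are equivalent.*

**(i)** *There is an $r$-round key agreement on some infinite set.*

**(ii)** *There are an efficient $K$-class dataset, finitely many $r$-round learners $A_1,\dots,A_m$ and a constant $\varepsilon>0$ with the following property. For every efficient transcript-based predictor, there are infinitely many $n$ at which it is not $\varepsilon$-fair to some $A_i$ for the classification loss.*

*Proof.* The learner $A_*$ of Theorem B.1 shows that (i) implies (ii). Now assume (ii). Put $\mu=\varepsilon/(mK)$, and fix a power of two $\beta\le\mu^2/8$.

**Step 1: lengths that are hard for every predictor.** For each integer $c$, there are infinitely many $n$ at which no circuit of size $n^c$ is fair to all the learners. Otherwise such circuits would form an efficient predictor contradicting (ii).

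Choose one such $n_c$ for each $c$, in increasing order, and let $\mathcal N=\{n_1,n_2,\dots\}$. Every efficient predictor is unfair at all large $n\in\mathcal N$. This remains true for any infinite subset of $\mathcal N$.

**Step 2: a forecast that no efficient test improves.** Consider the following $r$-round interaction. Alice chooses $i\in[m]$ uniformly and runs $A_i$ to obtain $(\pi,f)$. Bob samples $(x,y)$ and answers the requests of $\pi$. Let $Z$ be the transcript.

We find an efficient $h(Z)\in[0,1]^K$, and shrink $\mathcal N$ to an infinite subset, so that for every $k$ and every efficient sign-valued $D$,
$$\big|\mathbb E[(\mathbf 1\{y=k\}-h_k(Z))\,D(Z)]\big|\le\beta\quad\text{for all large }n\in\mathcal N. \tag{5}$$

Start with $h=0$. If (5) fails for some $k$ and $D$, restrict $\mathcal N$ to the infinitely many lengths at which the inequality fails. At each of them, fix the coins and the sign of $D$ so that the expectation exceeds $\beta$. Replace $h_k$ by $h_k+\beta D$, clipped to $[0,1]$.

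At every remaining length, this update lowers $\sum_k\mathbb E(\mathbf 1\{y=k\}-h_k)^2$ by more than $\beta^2$. The sum starts at $1$, so the process stops within $\beta^{-2}$ updates. This number is constant, so $h$ is efficient.

**Step 3: a weakly shared secret.** The predictor $g=\arg\max_kh_k$ is efficient. At each large $n\in\mathcal N$ it is therefore unfair to some $A_{i^*}$. Alice can compute
$$v_k=\mathbf 1\{i=i^*\}\big(\mathbf 1\{f=k\}-\mathbf 1\{g=k\}\big).$$
Unfairness gives $\sum_k\mathbb E[\mathbf 1\{y=k\}v_k]>\varepsilon/m$. The definition of $g$ gives $\sum_kh_kv_k\le0$ pointwise. Hence some $k$ satisfies
$$\mathbb E[(\mathbf 1\{y=k\}-h_k)\,v_k]\ge\mu.$$
We hardwire $i^*$ and $k$ at each length.

Using fresh coins, Bob draws a sign $W$ with mean $\mathbf 1\{y=k\}-h_k(Z)$, and Alice draws a sign $V$ with mean $v_k$. For every efficient sign-valued $D$ and all large $n\in\mathcal N$,
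$$\mathbb E[VW]\ge\mu,\qquad|\mathbb E[W\,D(Z)]|\le\beta. \tag{6}$$

**Step 4: amplification without extra rounds.** Let $\ell=\lceil\log_2(2n)\rceil$ and $T=\lceil n\mu^{-2\ell}\rceil$, which is polynomial in $n$. Run $Q=nT\ell$ independent copies in parallel, indexed by $(a,b,c)\in[n]\times[T]\times[\ell]$.

Bob chooses signs $\sigma_1,\dots,\sigma_n$ uniformly, subject to their product being his secret sign. He appends all the values
$$C_{ab}=\sigma_a\prod_cW_{abc}$$
to his last reply. Alice estimates $\sigma_a$ by the majority over $b$ of $C_{ab}\prod_cV_{abc}$.

Given the $\sigma_a$, these votes are independent and have correlation at least $\mu^\ell$ with $\sigma_a$. By Hoeffding's inequality, each majority errs with probability at most $e^{-T\mu^{2\ell}/2}\le e^{-n/2}$. Alice thus recovers the secret with negligible error.

**Step 5: simulating Bob's signs.** Suppose an efficient eavesdropper has advantage at least $\delta=n^{-O(1)}$ at infinitely many $n\in\mathcal N$. We work at those lengths. Let $M$ be a polynomial bound on the size of the eavesdropper combined with the computation of the $C_{ab}$. Let $\eta$ be a power of two in $(\delta/(8Q),\,\delta/(4Q)]$.

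Start with $\varphi(Z)=0$. Call a sign-valued test $D$ *admissible* if it is a deterministic circuit of size at most $M$, or if it equals $\operatorname{sign}\varphi$. While some admissible $D$ has $|\mathbb E[(W-\varphi)D]|>\eta$, add $\pm\eta D$ to $\varphi$, using the sign of that expectation, and clip to $[-1,1]$.

Each update lowers $\mathbb E(W-\varphi)^2$ by more than $\eta^2$, so there are at most $\eta^{-2}$ updates. Each adds polynomially many gates, because $\operatorname{sign}\varphi$ reuses the gates that compute $\varphi$. The final $\operatorname{sign}\varphi$ is therefore efficient. For large $n$, (6) gives
$$\mathbb E|\varphi|\le\mathbb E[W\operatorname{sign}\varphi]+\eta\le2\beta. \tag{7}$$

Now replace each $W_{abc}$, one at a time, by a fresh sign with conditional mean $\varphi(Z_{abc})$. For one replacement, fix the other copies, the $\sigma_a$ and the eavesdropper's coins. The eavesdropper's sign-valued decision becomes an admissible test $D_+(Z)$ when $W=1$, and another such test $D_-(Z)$ when $W=-1$. Its acceptance probability changes by
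$$\tfrac14\big|\mathbb E[(W-\varphi)(D_+-D_-)]\big|\le\eta/2.$$
Summing over the copies and the two secrets, its advantage after all the replacements is at least $\delta-Q\eta\ge3\delta/4$.

**Step 6: secrecy of the simulated protocol.** A sign with mean $\varphi(Z)$ can be generated as follows. With probability $|\varphi(Z)|$ it equals $\operatorname{sign}\varphi(Z)$. Otherwise it is a fresh uniform sign, and we call the copy *erased*.

Call $a$ *hidden* if, for every $b$, some copy $(a,b,c)$ is erased. Condition on the transcripts and the erasure pattern, which do not depend on the secret. If $a$ is hidden, then $(C_{ab})_b$ is uniform and independent of all the $\sigma$'s and of the other published values. The signs $\sigma_{a'}$ with $a'\ne a$ are jointly independent of the secret, so the whole view is independent of it.

By (7), a given $a$ fails to be hidden with probability at most
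$$T(2\beta)^\ell\le2n\mu^{-2\ell}(\mu^2/4)^\ell=2n\,4^{-\ell}\le\tfrac12.$$
These events are independent across $a$. Every eavesdropper therefore has advantage at most $2^{-n}$ in the simulated protocol. This contradicts Step 5, so the protocol of Step 4 is an $r$-round key agreement on $\mathcal N$. $\square$

## D Proof of Proposition 4.3

Let the methods be $(\pi_i,f^i)$ and the samples be $(x^t,y^t)$, for $t\in[T]$. Put $\eta=\varepsilon/2$ and $w_{1,i}=1$. Define
$$g^t(s)=\frac{\sum_{i:\,s\in\Lambda_{\pi_i}}w_{t,i}\,f^i(s)}{\sum_{i:\,s\in\Lambda_{\pi_i}}w_{t,i}},$$
with an arbitrary value if no policy stops at $s$. With $s_i=s_{\pi_i}(x^t)$, set
$$e_{t,i}=f^i_{y^t}(s_i)-g^t_{y^t}(s_i)\in[-1,1],\qquad w_{t+1,i}=w_{t,i}\exp(\eta\,e_{t,i}).$$

Group the methods by the state in which they stop on $x^t$. By (1), the group with state $s$ is exactly $\{i:s\in\Lambda_{\pi_i}\}$. Each group contributes zero to $\sum_iw_{t,i}e_{t,i}$, so this sum vanishes.

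Hoeffding's lemma now gives $\sum_iw_{t+1,i}\le\exp(\eta^2/2)\sum_iw_{t,i}$. Hence, for every $i$,
$$\frac1T\sum_te_{t,i}\le\frac{\ln m}{\eta T}+\frac\eta2\le\frac\varepsilon2.$$

Given the earlier samples, $e_{t,i}$ has mean $R(\pi_i,g^t)-R(\pi_i,f^i)$. By the Azuma–Hoeffding inequality, the average of these means exceeds the average of the $e_{t,i}$ by more than $\varepsilon/2$ with probability at most $\exp(-T\varepsilon^2/8)\le\delta/m$.

The classification loss is linear in the predictor. A union bound over $i$ therefore shows that $g=\frac1T\sum_tg^t$ is $\varepsilon$-fair to all $m$ methods with probability at least $1-\delta$. All the $g^t$ use the same membership tests and the same internal predictions, so each needs to be computed only once. $\square$
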